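# How Much Dependence Can a Small Compression Loss Hide?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compression-based methods decompose an event sequence by choosing a partition of the alphabet whose subsequences can be compressed separately at little loss. We determine how much dependence such a partition can still contain. Consider stationary ergodic sources on finite alphabets, split into a fixed number $k$ of clusters with frequencies bounded below, at a loss of at most $\delta$ nats per event. For $n\ge 2k$ and $r=n^2\delta\le1$, the largest possible total variation distance between a window of $n$ events and the convex hull of independently interleaved sources has order

$$\sqrt{r\log(2/r)}\quad(k=2),\qquad \sqrt r\,\log(2/r)\quad(k=3),\qquad r^{\frac{k-1}{3k-5}}\quad(k\ge4).$$

The lower bounds come from explicit finite-state sources with periodic subsequences. Their alphabets grow in general, but two events per cluster suffice once $n$ exceeds a constant multiple of $\log(1/\delta)$. The upper bounds need no Markov or mixing assumption and do not depend on the alphabet size.

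**General Terms:** Theory

**Keywords:** Independent decomposition, deinterleaving, minimum description length, lower bounds

## 1. INTRODUCTION

An event log often interleaves the outputs of several unrelated processes, each with its own event types. Lam, Kiseleva, Pechenizkiy and Calders [1] proposed to separate them by compression. They partition the alphabet, encode the cluster labels with a memoryless code, and compress each subsequence separately. They proved that an independent decomposition loses nothing asymptotically, and they examined the reverse implication experimentally. They also proposed compression ratios as a measure of the strength of dependence.

Both uses raise a quantitative question. If a partition loses only $\delta$ nats per event, how close to independent must it be?

A window of $n$ events accounts for $n\delta$ nats of loss, so Pinsker's inequality suggests the answer $\sqrt{n\delta}$. An informal example shows why this is wrong. Let two counters run cyclically through $0,\dots,M-1$, and let a scheduler decide which one moves next. A bias of order $1/M$ can make the difference between the counters visibly nonuniform, at a loss of order $1/M^2$. Independent stationary counters have a uniform difference. After about $M$ events, an observer can check that both counters make full turns and inspect their difference. The dependence is thus visible in a window of length $\delta^{-1/2}$, where $n\delta$ is still tiny.

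We show that $n^2\delta$ is the correct parameter and find the exact order of the dependence on it. For $0<r\le 1$, put

$$\omega_k(r)=\begin{cases}\sqrt{r\log(2/r)},&k=2,\\ \sqrt r\,\log(2/r),&k=3,\\ r^{(k-1)/(3k-5)},&k\ge4.\end{cases}$$

We measure dependence by the best advantage that a test on $n$ events achieves against all independent sources. For $n\ge2k$ and $0<\delta\le n^{-2}$, Theorem 1 constructs sources with loss at most $\delta$ and advantage $\Omega(\omega_k(n^2\delta))$. Theorem 2 shows that no stationary ergodic source with cluster frequencies bounded below exceeds this order.

In particular, for every $k\ge2$ there is no alphabet-independent bound of order $\sqrt\delta$, even at the fixed window length $2k$. From four clusters on, the exponent itself drops, and it tends to $1/3$ as $k$ grows. The extremal sources resemble the *Parallel* benchmark of [1], which interleaves five cyclic processes. We only lengthen the cycles and bias the scheduler. For five processes the exponent is $2/5$.

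## 2. RELATED WORKS

Mannila and Rusakov [2] introduced the decomposition problem and approached it with pairwise tests. Batu, Guha and Kannan [3] studied the inference of interleaved Markov chains. Seroussi, Szpankowski and Weinberger [4] proved that penalized maximum likelihood consistently deinterleaves finite-memory processes under a finite-memory switch. Those guarantees concern sources that decompose exactly. We know of no earlier published bound, uniform over stationary ergodic sources, that converts the loss rate of [1] into a distance from independence.

Ryabko [5] studied independence clustering of time series observed synchronously. He pointed out that in that setting even a zero mutual information rate does not imply independence. Theorem 2 is possible because the loss of [1] also charges for keeping the subsequences synchronized.

Approximation by convex combinations of product laws goes back to de Finetti, with sharp finite forms due to Diaconis and Freedman [6]. Austin [7] obtained such approximations in a transportation metric when the dual total correlation is small. Our setting differs in that the hypothesis controls only an entropy rate and each approximating factor must be stationary.

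Several of our tools are classical: Fejér kernels, the variational formula for relative entropy, and an Ottaviani and John–Nirenberg type argument that passes from second moments to exponential moments. The three cases of $\omega_k$ reflect the familiar behaviour of small obstacles in dimensions one, two and higher, as in Rauch and Taylor [8]. The relevant dimension here is $k-1$.

## 3. PROBLEM DEFINITION

Fix $k\ge2$ and $0<a\le1/k$, and put $d=k-1$. Logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $k$ and $a$.

Let $P$ be the law of a stationary ergodic process $(X_t)$ on a finite alphabet $\Sigma$, partitioned into clusters $C_1,\dots,C_k$. The *label* $I_t$ is the index of the cluster containing $X_t$. The *weights* are $\alpha_i=P(I_1=i)$, and we assume $\alpha_i\ge a$.

Given $I_1=i$, the subsequence of events in $C_i$ is stationary and ergodic, since it is generated by an induced transformation. Call its law $P_i$, and write $h$ for entropy rate. The encoding of [1] spends $H(\alpha)+\sum_i\alpha_ih(P_i)$ nats per event in the limit, while the optimum is $h(P)$.

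**DEFINITION 1 (LOSS).** *The loss of the partition is*
$$\delta(P)=H(\alpha)+\sum_{i=1}^k\alpha_ih(P_i)-h(P).$$

Following [1], call a source $Q$ *independent* if it interleaves $k$ independent stationary processes on $C_1,\dots,C_k$, using i.i.d. labels that are independent of these processes. Its weights may be arbitrary.

**DEFINITION 2 (ADVANTAGE).** *The advantage on windows of length $n$ is*
$$\operatorname{adv}_n(P)=\sup_{F:\Sigma^n\to[0,1]}\Big(\inf_{Q\text{ independent}}E_QF-E_PF\Big).$$

Here $F$ is the probability that a test answers "independent". By the minimax theorem, $\operatorname{adv}_n(P)$ is the total variation distance from the law of $X_1\cdots X_n$ to the convex hull of the window laws of independent sources. The convex hull cannot be omitted.

**EXAMPLE 1.** Take two fair i.i.d. labels and a stationary bit that flips with probability $\varepsilon$ at each step. Emit the pair (label, bit). Each subsequence has entropy rate $O(\varepsilon\log(1/\varepsilon))$, so the loss tends to zero with $\varepsilon$. Yet adjacent events from different clusters almost always carry the same fair bit. No single independent source approximates this behaviour, although an average of two does.

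## 4. SOURCES THAT HIDE DEPENDENCE

We first build a statistic whose mean is nonnegative under every independent source. We then bias a scheduler, at small loss, to make the mean negative.

Let $n\ge2k$, and let $w$ be the largest power of two not exceeding $\max(1,n/(4k))$. Thus $w\asymp n$. Choose integers $s\ge1$ and $J\ge ds$, and set
$$L=2^s,\qquad M_j=w2^j,\qquad M=M_J,\qquad \nu=J-ds+1.$$
In this section, sums over $j$ run over the $\nu$ values $ds\le j\le J$. The clusters are $C_i=\{i\}\times\mathbb Z_M$. For $x\in\mathbb Z_M^k$, write $\tilde x=(x_1-x_k,\dots,x_d-x_k)$. We write $\operatorname{avg}$ for the uniform average over $\mathbb Z_M^k$.

### 4.1 The test

The Fejér kernel
$$\mathcal K(z)=\sum_{\xi\in\mathbb Z^d,\ \|\xi\|_\infty<L}\ \prod_{l=1}^d\Big(1-\frac{|\xi_l|}{L}\Big)e^{2\pi\mathrm i\,\xi\cdot z}$$
satisfies $0\le\mathcal K\le L^d$. Define
$$\Phi(x)=\sum_j2^{-j}\big(\mathcal K(\tilde x/M_j)-1\big).$$
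Since $L\le M_j$, each summand has average zero. Since $j\ge ds$, we have $-1\le\Phi\le2$.

Let $\mathcal E$ be the event that every label occurs at least $2w$ times in the window. Under uniform i.i.d. labels, $\Pr(\mathcal E)\gtrsim1$: the probability is positive for each $n\ge2k$ and tends to one.

Let $Y^i_1,Y^i_2,\dots\in\mathbb Z_M$ be the values in subsequence $i$. Call it *broken* if $Y^i_{t+1}\ne Y^i_t+1$ for some $t\le w$. Our statistic is
$$G=\mathbf 1_{\mathcal E}\Big(\Phi(Y^1_1,\dots,Y^k_1)+4\,\#\{\text{broken subsequences}\}\Big).$$
It is a function of the window, with values in $[-1,4k+2]$.

**LEMMA 1.** *Every independent source $Q$ satisfies $E_QG\ge0$.*

PROOF. The event $\mathcal E$ is independent of the component processes, so it suffices to bound the mean of the expression in parentheses. Let $\gamma_i$ be the probability that subsequence $i$ is broken, and let $\gamma=\sum_i\gamma_i$.

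By stationarity and a union bound, the first $M_j$ values of subsequence $i$ are consecutive with probability at least $1-2^j\gamma_i$. They then contain every residue modulo $M_j$. Using stationarity again, each residue $b$ satisfies
$$\Pr(Y^i_1\equiv b)=\frac1{M_j}E\,\#\{t\le M_j:Y^i_t\equiv b\}\ge\frac{1-2^j\gamma_i}{M_j}.$$
We may therefore sample the $k$ residues independently, with residue $i$ drawn uniformly except on an exceptional event of probability $\min(1,2^j\gamma_i)$.

If at most one coordinate is exceptional, the vector of differences is uniform modulo $M_j$, and the kernel has mean one. Two or more are exceptional with probability at most $\min(1,4^j\gamma^2)$, and the kernel is nonnegative. Hence
$$E_Q\Phi\ge-\sum_j\min(2^{-j},2^j\gamma^2)\ge-4\gamma,$$
where the sum is split at $2^j=1/\gamma$. The penalty for broken subsequences has mean $4\gamma$. □

### 4.2 The source

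Let $\Xi$ be the set of vectors in $[1,L/2]^d$ whose coordinates are all odd integers. Put
$$W=\sum_{\xi\in\Xi}|\xi|^{-2},\qquad g(x)=1-\frac1{4W}\sum_j2^{j-J}\sum_{\xi\in\Xi}\frac{\cos(2\pi\,\xi\cdot\tilde x/M_j)}{|\xi|^2}.$$
Then $1/2\le g\le3/2$ and $\operatorname{avg}g=1$. With $e_i$ the unit vectors, let
$$g_i(x)=g(x-e_1-\dots-e_{i-1}),\qquad \bar g=\frac1k\sum_{i=1}^kg_i.$$

The source has state $x\in\mathbb Z_M^k$. It selects label $i$ with probability $q_i(x)=g_i(x)/(k\bar g(x))$, emits $(i,x_i)$, and moves to $x+e_i$. This chain is irreducible, so its stationary output law $P$ is ergodic.

**LEMMA 2.** *All weights of $P$ equal $1/k$, and*
$$n^2\delta(P)\lesssim\frac{\nu\,4^{-J}}W.$$
*If $\nu W$ exceeds a constant depending only on $k$, then $\operatorname{adv}_n(P)\gtrsim\nu2^{-J}$.*

PROOF. *Stationary law.* The function $g$ is invariant under adding $(1,\dots,1)$, so $g_{k+1}=g_1$. Hence
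$$\sum_i\bar g(x-e_i)\,q_i(x-e_i)=\frac1k\sum_ig_{i+1}(x)=\bar g(x).$$
Thus $\bar g$ is the stationary density with respect to the uniform law. Weight $i$ is $\operatorname{avg}(g_i)/k=1/k$.

*Loss.* The frequencies $\xi/M_j$ lie in $(0,1/2]^d$. They are distinct for distinct pairs $(j,\xi)$, because $\xi$ has odd coordinates. Parseval's identity gives
$$\operatorname{avg}(g_i-g)^2\lesssim\sum_j\sum_{\xi\in\Xi}\Big(\frac{2^{j-J}}{W|\xi|^2}\Big)^2\frac{|\xi|^2}{M_j^2}=\frac{\nu}{WM^2}=:\eta.\tag{1}$$
Every subsequence is periodic and has entropy rate zero. Conditioning on the initial state changes block entropies by at most $\log M^k$, so $h(P)=\operatorname{avg}(\bar gH(q))$. Bounding relative entropy by $\chi^2$-divergence and using (1), we get
$$\delta(P)=\operatorname{avg}\big(\bar g\,D(q\,\|\,\mathrm{uniform})\big)\lesssim\eta.$$
Since $M\asymp n2^J$, this is the stated bound.

*Advantage.* All Fourier coefficients of $\Phi$ are nonnegative. For $\xi\in\Xi$, the coefficient at $\xi/M_j$ is at least $2^{-j-d}$. Therefore
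$$\operatorname{avg}(g\Phi)\le-\frac1{4W}\sum_j2^{j-J}\,W\,2^{-j-d}=-\nu2^{-J-d-2}.\tag{2}$$
Under $P$ no subsequence is broken, so $G=\mathbf 1_{\mathcal E}\Phi(x)$, where $x$ is the initial state.

Compare $P$ with the experiment in which $x$ has density $g$ and the labels are uniform i.i.d., independent of $x$. Under $P$, the law of the $n$ labels given $x$ has expected divergence $n\delta(P)$ from the uniform law. By Pinsker's inequality and (1), the two joint laws of state and labels differ by $O(\sqrt{n\eta})$ in total variation. Together with (2), this gives
$$E_PG\le-c\,\nu2^{-J}+c'\,2^{-J}\sqrt{\nu/W}$$
for constants $c,c'>0$. The first term dominates when $\nu W$ is large. Now apply Lemma 1 and take $F=(G+1)/(4k+3)$. □

### 4.3 The lower bound

**THEOREM 1 (LOWER BOUND).** *Let $k\ge2$, $n\ge2k$ and $0<\delta\le n^{-2}$. There is a stationary ergodic finite-state source with $k$ clusters of equal weight and periodic subsequences such that*
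$$\delta(P)\le\delta\qquad\text{and}\qquad\operatorname{adv}_n(P)\gtrsim\omega_k(n^2\delta).$$
*If also $n\ge c_k\log(1/\delta)$, for a suitable constant $c_k$, each cluster can be taken to contain two events.*

PROOF. For an integer $m$, choose the parameters as follows. The quantity $r_m$ has the order of $\nu4^{-J}/W$.

| Case | $(s,J)$ | $\nu$ | order of $W$ | $r_m$ | order of $\nu2^{-J}$ |
|---|---|---|---|---|---|
| $k=2$ | $(1,m)$ | $m$ | $1$ | $m4^{-m}$ | $m2^{-m}$ |
| $k=3$ | $(m,3m)$ | $m+1$ | $m$ | $64^{-m}$ | $m8^{-m}$ |
| $k\ge4$ | $(m,dm)$ | $1$ | $2^{(d-2)m}$ | $2^{-(3d-2)m}$ | $2^{-dm}$ |

In each row $\nu W\to\infty$, and the last column has the order of $\omega_k(r_m)$. By Lemma 2 there are constants $m_0$ and $c$ such that, for all $m\ge m_0$,
$$n^2\delta(P)\le c\,r_m,\qquad\operatorname{adv}_n(P)\gtrsim\omega_k(r_m).$$
Take the least $m\ge m_0$ with $c\,r_m\le n^2\delta$. Since $r_{m+1}\asymp r_m$ and $n^2\delta\le1$, we have $r_m\asymp n^2\delta$. This proves the first statement.

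For the second, write $M=2^\ell$. Our choice gives $\ell\lesssim\log(1/\delta)$, so $\ell\le w$ when $c_k$ is large. Take a binary de Bruijn cycle of length $M$, in which each binary word of length $\ell$ occurs exactly once. Let cluster $i$ emit the bit at position $x_i$ of this cycle instead of $x_i$. The loss is unchanged.

The test decodes each run of $\ell$ successive bits of a subsequence into a position. On $\mathcal E$ it has the $w+\ell$ bits needed for $w+1$ positions. Decoding maps independent stationary binary processes to independent stationary $\mathbb Z_M$-valued processes. The proofs of Lemmas 1 and 2 therefore apply unchanged. □

## 5. THE MATCHING UPPER BOUND

Given the subsequences, the labels describe a lattice path that is close in relative entropy to a random walk. A test becomes a function on the lattice whose averages over large boxes are almost nonnegative. We show that the path cannot make the average of such a function very negative.

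### 5.1 From compression to lattice paths

Let $Y$ be the tuple of subsequences of $X_1\cdots X_T$, and let $I=(I_1,\dots,I_T)$. Put
$$D_Y=D\big(\mathrm{law}(I\mid Y)\,\|\,\alpha^{\otimes T}\big).$$

**LEMMA 3.** *As $T\to\infty$, $\ E D_Y\le T\delta(P)+o(T)$.*

PROOF. The pair $(I,Y)$ and the block $X_1\cdots X_T$ determine each other. Hence
$$ED_Y=TH(\alpha)+H(Y)-H(X_1,\dots,X_T),$$
and the last entropy is at least $Th(P)$.

Encode $Y$ by the lengths of its subsequences, at cost $O(\log T)$, followed by their Lempel–Ziv codes. The Lempel–Ziv length per symbol is bounded, and for a stationary ergodic source its limit superior is almost surely at most the entropy rate [9, Chapter 13]. This applies to subsequence $i$ under $P$: for each $t$, given $I_t=i$, its continuation from time $t$ has law $P_i$. The ergodic theorem and reverse Fatou now give $H(Y)\le T\sum_i\alpha_ih(P_i)+o(T)$. □

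Call $\varphi:\mathbb Z^k\to[-1,1]$ *admissible* if its average over every axis-parallel box of $\ell_1\times\dots\times\ell_k$ lattice points is at least $-n\sum_i1/\ell_i$.

Fix a test $F$ and let $F_*=\inf_QE_QF$, the infimum over independent sources. Consider a tuple $y$ of sequences $y^i:\mathbb Z\to C_i$ and a point $x\in\mathbb Z^k$. Generate $n$ events by drawing labels i.i.d. from $\alpha$ and reading $y^i$ from position $x_i+1$ onward. Let $\varphi_y(x)$ be the resulting mean of $F$, minus $F_*$.

**LEMMA 4.** *For every $y$, the function $\varphi_y$ is admissible.*

PROOF. Consider the box $\prod_i[c_i,c_i+\ell_i-1]$. Repeat each word $y^i_{c_i+1}\cdots y^i_{c_i+\ell_i}$ periodically, with independent uniform phases. Interleaving these processes with weights $\alpha$ gives an independent source, under which $F$ has mean at least $F_*$.

Couple this source with the experiment above, started at a uniform point of the box. The two windows agree unless some phase is among the last $n$ of its period. This has probability at most $n\sum_i1/\ell_i$. □

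### 5.2 Decomposing an admissible function

For an integer $B\ge2$, put $R_j=nB^j$. A *$j$-cube* is a cell of the standard partition of $\mathbb Z^k$ into cubes of side $R_j$. A *quadratic* is a polynomial of total degree at most two.

**LEMMA 5.** *There are constants $A\ge1$ and $B$, depending only on $k$, with the following property. Put $\bar v_j=A(B^{1-j}-B^{-j})$. For every admissible $\varphi$ there are functions $v_1,v_2,\ldots\ge0$ such that $\sum_jv_j\le\varphi+A$ and $\psi_j=v_j-\bar v_j$ is orthogonal to all quadratics on every $j$-cube. In particular, for every $J$,*
$$\varphi\ge\sum_{j\le J}\psi_j-AB^{-J}.\tag{3}$$

PROOF. Suppose $v_1,\dots,v_{j-1}$ have been constructed. Put $\rho=\varphi+A-\sum_{i<j}v_i\ge0$ and $\theta=B^{1-j}$. Fix a $j$-cube $K$, and call its $(j-1)$-cubes its children. On each child $K'$, every quadratic $q$ satisfies
$$\sum_{K'}\rho q=\sum_{K'}(\varphi+A\theta)q.\tag{4}$$

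We need $0\le v_j\le\rho$ with $\sum_Kv_jq=\bar v_j\sum_Kq$ for all quadratics. The functionals $q\mapsto\sum_Kvq$ with $0\le v\le\rho$ form a compact convex set with support function $\sum_K\rho q_+$. By separation, it suffices to prove
$$\sum_K\rho q_+\ge\bar v_j\sum_Kq\tag{5}$$
whenever $\sum_Kq>0$.

Rescale $K$ to a grid in $[0,1)^k$, and normalize $q$ so that $\max_{[0,1]^k}|q|=1$. Normalized quadratics form a compact set, which gives three uniform facts.

* For large $B$, $\sum_Kq_+\ge\frac12\sum_K|q|\ge c_0|K|$, with $0<c_0\le1$ depending only on $k$. Indeed, $\int|q|$ is bounded below and the grid has mesh at most $1/B$.
* The set $\{|q|\le t\}\subset[0,1]^k$ has volume at most $\mu(t)$, where $\mu(t)\to0$ as $t\to0$. Otherwise a limit of normalized quadratics would vanish on a set of positive volume.
* In local coordinates $u\in[0,1]^k$ on a child, $q=q_0+\sum_{m\ne0}c_mu^m$ with $\sum|c_m|\le\Gamma/B$, where $\Gamma$ depends only on $k$.

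Take $B\ge\Gamma$, and call a child *good* if $q_0\ge\Gamma/B$. On a good child, rewrite each term with $c_m<0$ as $c_m+|c_m|(1-u^m)$. For mixed monomials, also use $1-u_iu_l=(1-u_i)+u_i(1-u_l)$. This expresses $q$ as a nonnegative combination of products of monotone $[0,1]$-valued functions of single coordinates. The total weight is at most $q_0+\sum|c_m|\le2$.

By taking level sets, each such product is an average of indicators of boxes inside $K'$. Admissibility shows that the sum of $\varphi$ over any such box is at least $-knR_{j-1}^{k-1}=-k\theta|K'|$. Hence $\sum_{K'}\varphi q\ge-2k\theta|K'|$, and (4) yields
$$\sum_K\rho q_+\ge A\theta\sum_{K'\text{ good}}\sum_{K'}q-2k\theta|K|.$$

If $q$ is positive somewhere on a child that is not good, then $|q|\le2\Gamma/B$ throughout that child. Such children contribute at most $(2\Gamma/B)\,\mu(2\Gamma/B)\,|K|$ to $\sum_Kq_+$. Choose $B$ so large that $2\Gamma\mu(2\Gamma/B)\le c_0/2$, and put $A=4kB/c_0$. Then
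$$\sum_K\rho q_+\ge A\theta\Big(1-\frac1{2B}-\frac1{2B}\Big)\sum_Kq_+=\bar v_j\sum_Kq_+.$$
This proves (5) and completes the induction. Inequality (3) follows from $\sum_{j\le J}\bar v_j=A-AB^{-J}$. □

### 5.3 Analysis of the random walk

Keep the functions of Lemma 5, and define
$$\kappa_j=\begin{cases}1,&d=1,\\ j,&d=2,\\ B^{j(1-2/d)},&d\ge3,\end{cases}\qquad\qquad b_j=nR_j\kappa_j.$$

**LEMMA 6.** *Let $x,z\in\mathbb Z^k$, with $t=\sum_iz_i\ge0$ and $z_i\ge at/2$ for all $i$. Let $N_0,\dots,N_t$ be a uniformly random path from $x$ to $x+z$ with steps in $\{e_1,\dots,e_k\}$. Then*
$$\Big|E\sum_{s=0}^t\psi_j(N_s)\Big|\lesssim b_j.$$

PROOF. Write $R=R_j$ and $\theta=B^{-j}$, so that $\theta R^2=nR$. We use only the orthogonality in Lemma 5 and the bounds
$$0\le v_j\lesssim1,\qquad \bar v_j\lesssim\theta,\qquad\sum_Kv_j\lesssim\theta R^k\quad\text{on each }j\text{-cube }K.\tag{6}$$
We may assume $t\ge1$.

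*Reduction to binomial laws.* Give the $t$ steps independent uniform times in $[0,1]$, and perform them in order of time. The $t+1$ spacings are independent of the order and have mean $1/(t+1)$. The required expectation is therefore
$$\frac{t+1}t\int_0^t\langle\psi_j,\pi_s\rangle\,ds,$$
where $\pi_s$ is the product of the laws $\pi_{s,i}$ of $x_i+\mathrm{Bin}(z_i,s/t)$. Reversing the path and reflecting the grid preserves the properties we use, so it suffices to treat $s\le t/2$. All integrals below are restricted to this range.

Put $\beta_i=z_i/t\in[a/2,1]$. For $s\ge1$, each binomial has variance of order $s$. With $\nabla$ the forward difference,
$$\pi_{s,i}(y)\lesssim\frac1{\sqrt s}\Big(1+\frac{|y-x_i-\beta_is|}{\sqrt s}\Big)^{-2},\qquad\|\nabla^m\pi_{s,i}\|_1\lesssim s^{-m/2}\quad(m\le4).\tag{7}$$
The first bound follows from the standard bound $O(s^{-1/2})$ on the largest atom, unimodality and Chebyshev's inequality. The second is trivial for bounded $s$. For larger $s$, write the law as a convolution of four binomials of comparable size. The first difference of each has $\ell^1$ norm equal to twice its largest atom.

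*Times $s\ge R^2$.* On a cube $K$, subtract from $\pi_s$ the quadratic that has the same differences of order at most two at the lowest corner. The remainder is $O(R^3)$ times the largest third difference of $\pi_s$ on $K$. Orthogonality and (6) give
$$|\langle\psi_j,\pi_s\rangle|\lesssim\theta R^3\sum_{|m|=3}\sum_KR^k\max_K|\nabla^m\pi_s|.$$
The inner sum factors over the coordinates. For a function $f$ on $\mathbb Z$, the sum of $R\max|f|$ over grid intervals of length $R$ is at most $\|f\|_1+R\|\nabla f\|_1$. By (7) and $R\le\sqrt s$, we obtain $|\langle\psi_j,\pi_s\rangle|\lesssim\theta R^3s^{-3/2}$. This integrates to $O(\theta R^2)$.

*Times $s\le R^2$.* The constant $\bar v_j$ contributes $O(\theta R^2)$. The function $v_j$ contributes $O(R)$ over $s\le R$. For $1\le l<R$, put
$$o_l=\int_{lR}^{(l+1)R}\pi_s\,ds,\qquad\sigma=\sqrt{lR}\le R,\qquad D_i(y)=\frac{|y_i-x_i-\beta_ilR|}R.$$

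During this time interval each mean moves by at most $R$. For $i\ge2$, (7) therefore bounds $\pi_{s,i}(y_i)$ by $O(\sigma^{-1}(1+D_i)^{-2})$. For $i=1$, integrate the first bound in (7) over the interval. The integral is $O(1)$ because $\beta_1\ge a/2$. If $D_1\ge2$, it is $O(R\sigma/(D_1R)^2)=O(D_1^{-2})$. Hence
$$o_l(y)\lesssim\sigma^{-d}\prod_{i=1}^k(1+D_i(y))^{-2}.$$

Summing over cubes with (6) gives $\langle v_j,o_l\rangle\lesssim\theta R^k\sigma^{-d}$. Also $\langle v_j,o_l\rangle\lesssim R$, since $o_l$ has mass at most $R$. Thus
$$\sum_l\langle v_j,o_l\rangle\lesssim R\sum_{l<R}\min\big(1,\theta(R/l)^{d/2}\big)\le R^2\int_0^1\min(1,\theta u^{-d/2})\,du.$$
The last integral is $O(\theta)$ for $d=1$, $O(\theta j)$ for $d=2$, and $O(\theta^{2/d})$ for $d\ge3$. In each case it is $O(\theta\kappa_j)$. □

Now let $(N_t)$ be the random walk whose steps equal $e_i$ with probability $\alpha_i$. Fix $J\ge1$ and put
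$$\Lambda=\sum_{j\le J}\kappa_j,\qquad\tau=\lceil R_J^2\Lambda\rceil,\qquad U=nR_J\Lambda,$$
$$Z^j_m=\sum_{t<m}\psi_j(N_t),\qquad Z_m=\sum_{j\le J}Z^j_m.$$

**LEMMA 7.** *There is a constant $c_1$, depending only on $k$ and $a$, such that for every starting point and every $T$,*
$$E\exp\big(|Z_T|/(c_1U)\big)\le4^{\lceil T/\tau\rceil}.$$

PROOF. *Second moment.* Call $N_t$ atypical if some coordinate of $N_t-N_0$ is below $at/2$. By Hoeffding's inequality, this has probability at most $ke^{-a^2t/2}$. Given $N_t$, the path up to time $t$ is uniform. Lemma 6 therefore gives $|EZ^j_m|\lesssim b_j$ for all $m$ and all starting points.

Apply Lemma 6 to the past and this bound to the future. For $t<m$,
$$|E[Z^i_m\mid N_t]|\lesssim b_i+t\,\mathbf 1\{N_t\text{ atypical}\}.$$
Since $|\psi_j|\le\psi_j+2\bar v_j$, we also have $\sum_{t<m}E|\psi_j(N_t)|\lesssim b_j+\tau B^{-j}$ for $m\le\tau$. The atypical terms sum to $O(1)$, so
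$$|EZ^i_mZ^j_m|\le\sum_{t<m}E\Big(|\psi_j(N_t)|\,\big|E[Z^i_m\mid N_t]\big|\Big)\lesssim b_i\,(b_j+\tau B^{-j}).$$
Use this for $i\le j$. The $b_i$ grow at least geometrically, so for $m\le\tau$,
$$EZ_m^2\lesssim\sum_{j\le J}\big(b_j^2+\tau n^2\kappa_j\big)\lesssim U^2.$$

*Exponential moment.* The increments of $Z$ are at most $A+1$ in absolute value. By Chebyshev's inequality, we can choose $u\asymp U$ with $u\ge A+1$ such that $\Pr(|Z_m|>u)\le1/10$ for all $m\le\tau$ and all starting points.

If $|Z_m|$ exceeds $2u$ by time $\tau$, the Markov property at the first such time gives $|Z_\tau|>u$ with conditional probability at least $9/10$. Hence $\Pr(\max_{m\le\tau}|Z_m|>2u)\le1/9$. At that first time, $|Z_m|\le3u$. Restarting the argument gives
$$\Pr\Big(\max_{m\le\tau}|Z_m|>3ul\Big)\le9^{-l}\qquad(l=0,1,\dots).$$
Thus $E\exp(|Z_m|/(3u))\le\sum_{l\ge0}e^{l+1}9^{-l}<4$ for $m\le\tau$. Split $[0,T)$ into blocks of length at most $\tau$ and apply the Markov property once more. □

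### 5.4 The upper bound

**THEOREM 2 (UPPER BOUND).** *Let $P$ be a stationary ergodic source on a finite alphabet, partitioned into $k\ge2$ clusters of weight at least $a$. If $n\ge1$, $0<\delta\le n^{-2}$ and $\delta(P)\le\delta$, then*
$$\operatorname{adv}_n(P)\lesssim\omega_k(n^2\delta).$$

PROOF. Fix a test $F$. Extend the subsequences $Y$ of $X_1\cdots X_T$ to two-sided sequences by any fixed rule. Let $N_t$ now be the vector of label counts up to time $t$ under $P$.

For $t\le T-n$, the window $X_{t+1}\cdots X_{t+n}$ is determined by $Y$, $N_t$ and the next $n$ labels. Consider the expected divergence of these labels from $\alpha^{\otimes n}$, given $Y,I_1,\dots,I_t$. By the chain rule, the sum of these divergences over $t$ is at most $n\,ED_Y$. Pinsker's and Jensen's inequalities, stationarity and Lemma 3 give
$$F_*-E_PF\le-\frac1T\sum_{t<T}E\varphi_Y(N_t)+\sqrt{n\delta/2}+o(1).\tag{8}$$

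For each value of $Y$, apply Lemmas 4 and 5 to $\varphi_Y$, and form $Z_T$ from the resulting $\psi_j$. We use the variational inequality $E_\lambda f\le D(\lambda\|\lambda')+\log E_{\lambda'}e^f$. Take $\lambda=\mathrm{law}(I\mid Y)$, $\lambda'=\alpha^{\otimes T}$ and $f=|Z_T|/(c_1U)$. Lemma 7 yields
$$E\big[\,|Z_T|\ \big|\ Y\big]\le c_1U\big(D_Y+\lceil T/\tau\rceil\log4\big).$$
Combine this with (3), (8) and Lemma 3, and let $T\to\infty$. With $r=n^2\delta$, for every $J\ge1$,
$$F_*-E_PF\lesssim B^{-J}+U\delta+\frac U\tau+\sqrt r\lesssim B^{-J}+rB^J\Lambda+\sqrt r.$$

Write $\omega=\omega_k(r)$, and note that $\sqrt r\lesssim\omega\lesssim1$. Take the least $J\ge1$ with $B^{-J}\le\omega$. Then $B^J\lesssim1/\omega$ and $J\lesssim\log(2/r)$, so
$$rB^J\Lambda\lesssim\begin{cases}r\log(2/r)/\omega,&d=1,\\ r\log^2(2/r)/\omega,&d=2,\\ r\,\omega^{-2+2/d},&d\ge3.\end{cases}$$
In each case the right side equals $\omega$. □

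Letting $\delta\to0$ shows that a partition with zero loss has zero advantage at every window length.

## 6. CONCLUSIONS AND FUTURE WORKS

Theorems 1 and 2 determine what the compression loss of [1] certifies about finite windows. For a fixed number of clusters with weights bounded below, $n\ge2k$ and $n^2\delta\le1$, the worst-case advantage over all finite alphabets and stationary ergodic sources is $\Theta(\omega_k(n^2\delta))$. A loss of $\delta$ therefore forces vanishing advantage on windows of length $o(\delta^{-1/2})$, and fails to do so on windows of length $\Theta(\delta^{-1/2})$.

Two regimes remain open. We have not tracked the constants when $k$ grows or some weight tends to zero. For a fixed alphabet, we have matching bounds only when $n$ is at least a constant multiple of $\log(1/\delta)$. Our results also concern limiting code lengths, so the finite-length redundancy of a particular compressor and the effect of greedy search need separate analysis.
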